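\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\FE}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}_m}
\newcommand{\ut}{\underline{t}}
\newcommand{\id}{\mathrm{id}}

\title{\textbf{An explicit penalty scheme for constrained\\ mean-field Langevin dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
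\maketitle

\begin{abstract}
We give a direct proof of the main result of \cite{AA}: the mean-field Langevin equation with an energy constraint has global weak solutions, which dissipate the free energy and converge exponentially under geodesic convexity. In place of constrained minimizing movements, we use an explicit scheme whose Lagrange multiplier is proportional to the last observed violation of the constraint. Each step is a linear Fokker--Planck equation. A single entropy estimate controls the velocity, the multiplier and the violation. The proof uses no coercivity, no narrow lower semicontinuity of the free energy and no second derivative of the constraint. It uses a continuity property of the drift which is left unstated in \cite{AA}; we show that existence can fail without it.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

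This paper revisits the construction of constrained mean-field Langevin dynamics by Aboubacrine Assadek \cite{AA}. We first recall the content of that work. Its main result, stated in three parts as \cite[Theorems 1.1--1.3]{AA}, is that the constrained flow exists for all time, dissipates the free energy, and converges exponentially in the geodesically convex case. Propagation of chaos, coupling estimates and consequences of log-Sobolev inequalities are then studied under further hypotheses. We are concerned with the first three theorems only.

Fix $\sigma>0$, $M\in\R$ and two functionals $H,E$ on $\PP=\PP(\R^d)$, with intrinsic derivatives
\[
b_\mu:=\nabla\frac{\delta H}{\delta m}(\mu,\cdot),\qquad a_\mu:=\nabla\frac{\delta E}{\delta m}(\mu,\cdot).
\]
The problem is to find a curve $(\mu_t)$ and a scalar multiplier $(\lambda_t)$ such that
\begin{equation}\label{PDE}
\partial_t\mu_t=\sigma^2\Delta\mu_t+\nabla\cdot\big((b_{\mu_t}+\lambda_ta_{\mu_t})\mu_t\big),\qquad
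\mu_t\in\CM:=\{\mu\in\PP:\ E(\mu)=M\}.
\end{equation}
Formally, this is the gradient flow on $\CM$ of the free energy $\FE:=H+\sigma^2S$, where $S(\mu):=\int\mu\ln\mu\,dx$.

The approach of \cite{AA} is the Jordan--Kinderlehrer--Otto scheme \cite{JKO} restricted to $\CM$. To carry it out, one has to find constrained minimizers, derive their Euler--Lagrange equation from variations that stay in $\CM$, and pass to the limit in the discrete multipliers. The first step is delicate because $\CM$ need not be narrowly closed; see Carlen and Gangbo \cite{CG}. Eberle, Niethammer and Schlichting \cite[Section 3]{ENS} complete all three steps for a first-moment constraint and a $\mathcal C^3$ potential on the line, using a correcting flow and the implicit function theorem. The same model is solved by a fixed point argument in \cite{HNV}. For general $H$ and $E$, the proof in \cite{AA} is an outline. It takes the closedness of $\CM$ for granted, does not estimate the discrete multipliers, and refers to the theory of curves of maximal slope for the limit equation. The argument below needs no constrained minimizers, no admissible variations and no convergence theorem for minimizing movements.

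Two of its ideas come from earlier work. Constraints on the law of a diffusion were treated by penalization by Jabir \cite{Jabir}, for convex sets, and by Briand, Cardaliaguet, Chaudru de Raynal and Hu \cite{BCCH}, for smooth inequality constraints. Bounding a penalized multiplier in $L^2$ by means of a test vector field is a familiar device for volume-preserving mean curvature flow \cite{MSS,KK}. Here we combine them with the entropy identity, so that one limit removes both the time step and the penalization. The long-time argument is the usual one for geodesically convex functionals \cite{AGS}, as in \cite{AA}, except that we derive the variational inequality directly from the equation.

\subsection*{\underline{Main contributions}}
\begin{itemize}
\item \textbf{(C1)} Global solutions are obtained from linear equations and one estimate, without \cite[Assumption 1.1]{AA}: see Theorem \ref{T1}.
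\item \textbf{(C2)} The dissipation and convergence statements are proved for every weak solution, however it was constructed: see Theorems \ref{T2} and \ref{T3}.
\item \textbf{(C3)} Some continuity of $\mu\mapsto b_\mu$ has to be read into the existence theorem of \cite{AA}: see Remark \ref{Rcompare} and Example \ref{Excounter}.
\end{itemize}

\subsection*{\underline{Plan of the paper}}
The hypotheses and theorems are in Section \ref{Smain}, and equilibria are described in Section \ref{Sstat}. Section \ref{Smult} bounds the multiplier, and Section \ref{Sent} computes the entropy production. Examples follow in Section \ref{Sex}. The theorems are proved in Section \ref{Sproofs}.

\section{Assumptions and main theorems}\label{Smain}

The space $\PP$ carries the Wasserstein distance $\W$, and $m_2(\mu):=\int|x|^2d\mu$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the scalar product and norm of $L^2(\mu;\R^d)$; along a curve, the subscript $\mu_t$ is omitted. Measures are identified with their densities, and $S=+\infty$ on measures without one. The Fisher information is $I(\mu):=\|\nabla\ln\mu\|_\mu^2$ if $\mu\in W^{1,1}_{\rm loc}$, with $\nabla\ln\mu:=\nabla\mu/\mu$, and $+\infty$ otherwise.

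As in \cite{AA}, each $F\in\{H,E\}$ is continuous and has a measurable flat derivative, differentiable in $x$:
\begin{equation}\label{flat}
F(\nu)-F(\mu)=\int_0^1\!\!\int\frac{\delta F}{\delta m}\big((1-\theta)\mu+\theta\nu,x\big)\,(\nu-\mu)(dx)\,d\theta .
\end{equation}
Put $\D F:=\nabla\frac{\delta F}{\delta m}$. We say that $\D F$ is \emph{continuous at $\mu$} if
\begin{equation}\label{cont}
\|\D F(\nu,\cdot)-\D F(\mu,\cdot)\|_\eta\longrightarrow0\qquad\text{as }\nu,\eta\to\mu\text{ in }\PP .
\end{equation}

\noindent\textbf{About weak solutions.} A weak solution on $[0,T)$ is a continuous curve $(\mu_t)$ in $\CM$ with $S(\mu_0)<\infty$, together with $\lambda\in L^2_{\rm loc}([0,T))$, such that for all $t<T$ and $\varphi\in\mathcal C_c^\infty(\R^d)$,
\begin{equation}\label{weak}
\int\varphi\,d(\mu_t-\mu_0)=\int_0^t\!\!\int\big(\sigma^2\Delta\varphi-(b_{\mu_s}+\lambda_sa_{\mu_s})\cdot\nabla\varphi\big)\,d\mu_s\,ds .
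\end{equation}
No class of solutions is specified in \cite{AA}. Ours is the usual one for gradient flows; see Remark \ref{Rclass}.

\subsection*{\underline{Assumptions}}

\begin{assumption}[\texttt{Regularity}]\label{A1}
For every $\mu\in\PP$, the field $a_\mu$ is continuous in $x$ and $\D E$ is continuous at $\mu$. For every $\mu\in\CM$, $\D H$ is continuous at $\mu$.
\end{assumption}

\begin{assumption}[\texttt{Non-degeneracy and growth}]\label{A2}
There is $C_1$ such that, for all $\mu\in\CM$ and $x\in\R^d$,
\[
\|a_\mu\|_\mu>0,\qquad |a_\mu(x)|+|b_\mu(x)|\le C_1\big(1+|x|+m_2(\mu)^{1/2}\big).
\]
\end{assumption}

Both assumptions are in force throughout, except in Example \ref{Excounter}.

\begin{remark}[\texttt{Comparison of hypotheses}]\label{Rcompare}
The conditions on $E$ follow from the standing conditions \cite[(1.2)--(1.4)]{AA}. In particular, the Lipschitz bound $\|a_\eta-a_\nu\|_\eta\le L_E\W(\eta,\nu)$ assumed there gives \eqref{cont} by the triangle inequality. Two points concern $H$.
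\begin{itemize}
\item The growth bound \cite[(1.4)]{AA} is printed with $\FE$ in place of $H$. Taken literally, it bounds $\nabla\ln\mu$ for all $\mu\in\CM$, including measures without a density. We read it as a bound on $b_\mu$.
\item The continuity of $\D H$ is not listed in \cite{AA}. It is our only addition, and the existence statement is false if it is simply omitted (Example \ref{Excounter}).
\end{itemize}
We do not use \cite[Assumption 1.1]{AA}, namely the coercivity and narrow lower semicontinuity of $\FE$.
\end{remark}

\subsection*{\underline{Analytical properties}}

For a weak solution, set
\begin{equation}\label{vel}
v_t:=-\big(\sigma^2\nabla\ln\mu_t+b_{\mu_t}+\lambda_ta_{\mu_t}\big)
=-\nabla\Big(\frac{\delta\FE}{\delta m}+\lambda_t\frac{\delta E}{\delta m}\Big)(\mu_t,\cdot).
\end{equation}

\begin{theorem}[\texttt{Global existence on the constraint set}]\label{T1}
Every $\mu_0\in\CM$ of finite entropy is the initial value of a weak solution on $[0,\infty)$. In particular, each $\mu_t$ is a probability measure with $E(\mu_t)=M$. Along any weak solution, $\FE(\mu_t)$ is locally absolutely continuous and non-increasing, with
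\begin{equation}\label{identity}
\frac{d}{dt}\FE(\mu_t)=-\|v_t\|^2\quad\text{for a.e. }t.
\end{equation}
\end{theorem}

The idea is to replace the constraint by the feedback $\lambda_t=k(E(\mu_t)-M)$ with $k$ large. The work $\lambda_t\langle a_{\mu_t},v_t\rangle$ of the constraint force is then the derivative of the non-negative quantity $\frac k2(E(\mu_t)-M)^2$. So the entropy identity bounds $\int\|v_t\|^2dt$ uniformly in $k$. Pairing \eqref{vel} with one fixed test field transfers this bound to $\lambda$. Freezing the coefficients over steps of length $k^{-2}$ makes the equation linear and does not spoil the estimate.

For $\kappa\in\R$, we call $\FE$ $\kappa$-convex along a geodesic $(\nu_s)_{s\in[0,1]}$ if
\[
\FE(\nu_s)\le(1-s)\FE(\nu_0)+s\FE(\nu_1)-\tfrac\kappa2s(1-s)\W^2(\nu_0,\nu_1).
\]
We denote the metric derivative by $|\dot\mu_t|$, and the slope in $(\CM,\W)$ by
\[
|\partial\FE|(\mu):=\limsup_{\CM\ni\nu\to\mu}\frac{(\FE(\mu)-\FE(\nu))^+}{\W(\mu,\nu)}.
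\]

\begin{theorem}[\texttt{Dissipation and steepest descent}]\label{T2}
For every global weak solution and every $T>0$,
\begin{equation}\label{EDI}
\FE(\mu_T)+\frac12\int_0^T|\dot\mu_t|^2dt+\frac12\int_0^T\|v_t\|^2dt\le\FE(\mu_0).
\end{equation}
Suppose that $\FE$ is $\kappa$-convex along the geodesics of $\PP$ for some $\kappa\in\R$. Then $|\dot\mu_t|=|\partial\FE|(\mu_t)=\|v_t\|$ for a.e.\ $t$. Thus equality always holds in \eqref{EDI}, and every weak solution is a curve of steepest descent in $(\CM,\W)$.
\end{theorem}

\begin{theorem}[\texttt{Convergence to equilibrium}]\label{T3}
Let $\kappa>0$. Suppose that any two points of $\CM$ are joined by a $\W$-geodesic which lies in $\CM$ and along which $\FE$ is $\kappa$-convex. Let $(\mu_t)$ be a global weak solution. Then there is exactly one equilibrium $\mu_\infty\in\CM$ in the sense of Section \ref{Sstat}, it minimizes $\FE$ on $\CM$, and
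\[
\W(\mu_t,\mu_\infty)\le e^{-\kappa t}\W(\mu_0,\mu_\infty),\qquad
\FE(\mu_t)-\FE(\mu_\infty)\le e^{-2\kappa t}\big(\FE(\mu_0)-\FE(\mu_\infty)\big).
\]
\end{theorem}

\subsection*{\underline{Classical tools}}

We use four textbook facts, none of which involves a constraint. A \emph{velocity} of a continuous curve $(\mu_t)_{t\in[0,T]}$ in $\PP$ is a Borel field $v$ with $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ and $\int_0^T\|v_t\|^2dt<\infty$.

\begin{itemize}
\item[\textbf{(F1)}] \cite[Chapters 6--7]{AGS} The space $\PP$ is complete, its balls are convex for linear interpolation, and sets with uniformly integrable second moments are relatively compact. If $\mu$ has a density, there is an optimal map $\id+\xi$ from $\mu$ to any $\nu$. It satisfies $\|\xi\|_\mu=\W(\mu,\nu)$, the maps $\id+s\xi$ are optimal for $s\in[0,1]$, and $(\id+s\xi)_\#\mu$ is the only geodesic from $\mu$ to $\nu$.

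\item[\textbf{(F2)}] \cite[Sections 8.3--8.4]{AGS} A curve with velocity $v$ satisfies $\W(\mu_s,\mu_t)\le\int_s^t\|v_r\|dr$. If the $\mu_t$ have densities and $\id+\xi_t$ is optimal from $\mu_t$ to a fixed $\nu$, then $\frac12\frac d{dt}\W^2(\mu_t,\nu)=-\langle v_t,\xi_t\rangle$ a.e.

\item[\textbf{(F3)}] \cite[Sections 9.3, 10.1, 10.4]{AGS} The functionals $S$ and $I$ are lower semicontinuous on $\PP$, and $S\ge-\delta m_2-\frac d2\ln(\pi/\delta)$ for all $\delta>0$. If $I(\mu)<\infty$ and $\id+\xi$ is optimal, then
\[
S((\id+\xi)_\#\mu)\ge S(\mu)+\langle\nabla\ln\mu,\xi\rangle_\mu .
\]
If a curve has velocity $v$ and $\int_0^TI(\mu_t)dt<\infty$, then $S(\mu_t)$ is absolutely continuous on $[0,T]$, with derivative $\langle\nabla\ln\mu_t,v_t\rangle$.

\item[\textbf{(F4)}] \cite[Proposition 5.3.6]{KS} If $u$ is Borel and $|u_t(x)|\le C(1+|x|)$, Girsanov's transformation gives a weak solution of $dX_t=\sigma\sqrt2\,dB_t-u_t(X_t)dt$ with any initial law in $\PP$. Its law up to time $t$ depends only on the drift up to time $t$. By Gronwall's lemma and It\^o's formula, its marginals are continuous in $\PP$ and solve
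\begin{equation}\label{linear}
\partial_t\mu_t=\sigma^2\Delta\mu_t+\nabla\cdot(u_t\mu_t).
\end{equation}
\end{itemize}

\section{Characterization of stationary states}\label{Sstat}

Following \cite[Section 2]{AA}, we call $\mu\in\CM$ an \emph{equilibrium} if, for some $\lambda\in\R$,
\[
\mu=\frac1Ze^{-U/\sigma^2},\qquad U:=\frac{\delta H}{\delta m}(\mu,\cdot)+\lambda\frac{\delta E}{\delta m}(\mu,\cdot).
\]

\begin{proposition}[\texttt{Equilibria and zero velocity}]\label{Peq}
A measure $\mu\in\CM$ is an equilibrium if and only if $I(\mu)<\infty$ and $\sigma^2\nabla\ln\mu+b_\mu+\lambda a_\mu=0$ in $L^2(\mu)$ for some $\lambda$. The constant curve $\mu$ is then a weak solution.
\end{proposition}

\begin{proof}
The function $U$ is locally Lipschitz and its gradient has linear growth. Hence both conditions say that $\mu\in W^{1,1}_{\rm loc}$ and $\nabla(\mu e^{U/\sigma^2})=0$. In that case the flux in \eqref{PDE} vanishes, and $S(\mu)<\infty$ because $|U|\le C(1+|x|^2)$.
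\end{proof}

\section{Control of the Lagrange multiplier}\label{Smult}

Call $F$ \emph{regular at $\mu$} if \eqref{cont} holds and $\D F(\mu,\cdot)$ has at most linear growth. Thus $H$ and $E$ are regular at each point of $\CM$. We first check that the usual calculus rules hold under this weak hypothesis. Item (iii) is not needed for existence.

\begin{proposition}[\texttt{Flat calculus}]\label{Pcalc}\
\begin{itemize}
\item[(i)] If $F$ is regular at $\mu$, then $|\D F(\nu,x)|\le C(1+|x|)$ uniformly for $\nu$ near $\mu$.
\item[(ii)] Let $(\mu_t)_{t\in[0,T]}$ be a curve of densities with velocity $v$, and let $F$ be regular at each $\mu_t$. Then $F(\mu_t)$ is absolutely continuous, with derivative $\langle\D F(\mu_t,\cdot),v_t\rangle$.
\item[(iii)] If $F$ is regular at $\mu$, the map $\xi\mapsto F((\id+\xi)_\#\mu)$ on $L^2(\mu;\R^d)$ has G\^ateaux derivative $\D F(\mu,\cdot)$ at $0$. This is a Fr\'echet derivative if $\D F(\mu,\cdot)$ is continuous in $x$.
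\end{itemize}
\end{proposition}

\begin{proof}
(i) Choose $r>0$ such that the norm in \eqref{cont} is at most $1$ for $\nu,\eta$ at distance at most $r$ from $\mu$. Given $x$, we may take $\eta=(1-\varepsilon)\mu+\varepsilon\delta_x$ with $\varepsilon=r^2/(r^2+\W^2(\mu,\delta_x))$. This yields
\[
|\D F(\nu,x)-\D F(\mu,x)|\le\varepsilon^{-1/2}\le1+\W(\mu,\delta_x)/r\le C(1+|x|).
\]

(ii) By compactness, the bound (i) holds on a neighbourhood of the curve. Since the $\mu_t$ have densities, truncation and mollification allow us to test the continuity equation with any differentiable function whose gradient has linear growth. Applying \eqref{flat} on each interval of a fine partition $(t_j)$ of $[0,t]$ therefore gives
\[
F(\mu_t)-F(\mu_0)=\sum_j\int_{t_j}^{t_{j+1}}\!\!\int_0^1\big\langle\D F\big((1-\theta)\mu_{t_j}+\theta\mu_{t_{j+1}},\cdot\big),v_s\big\rangle_{\mu_s}d\theta\,ds .
\]
As the mesh tends to zero, the integrand tends to $\langle\D F(\mu_s,\cdot),v_s\rangle$ by \eqref{cont}. It is dominated by $C\|v_s\|$.

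(iii) Let $\eta_s=(\id+s\xi)_\#\mu$ and $\nu_\theta=(1-\theta)\mu+\theta\eta_1$. These measures lie within $\|\xi\|_\mu$ of $\mu$. For small $\xi$, \eqref{flat} reads
\[
F(\eta_1)-F(\mu)=\int_0^1\!\!\int_0^1\big\langle\D F(\nu_\theta,\id+s\xi),\xi\big\rangle_\mu\,ds\,d\theta .
\]
By \eqref{cont} with $\eta=\eta_s$, replacing $\nu_\theta$ by $\mu$ costs $o(\|\xi\|_\mu)$. What remains is $\int(f(x+\xi(x))-f(x))\,d\mu$, with $f=\frac{\delta F}{\delta m}(\mu,\cdot)$. Dominated convergence gives the G\^ateaux derivative. If $\nabla f$ is continuous, then $\xi\mapsto\nabla f\circ(\id+\xi)$ is continuous on $L^2(\mu;\R^d)$ by linear growth, which gives the last claim.
\end{proof}

The next estimate says that a large multiplier forces a large velocity. It is the only place where the construction uses non-degeneracy.

\begin{proposition}[\texttt{The velocity controls the multiplier}]\label{Pmult}
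Let $\bar\mu\in\CM$. There are $K>0$ and a closed ball $\mathcal B\subset\PP$ of positive radius centred at $\bar\mu$ such that, for all $\nu,\eta\in\mathcal B$,
\begin{equation}\label{local}
|a_\nu(x)|+|b_\nu(x)|\le K(1+|x|),\qquad\|a_\eta-a_\nu\|_\eta\le\frac1{4K},
\end{equation}
and, whenever $I(\eta)<\infty$ and $\lambda\in\R$,
\begin{equation}\label{mult}
|\lambda|\le K\big(1+\|\sigma^2\nabla\ln\eta+b_\nu+\lambda a_\nu\|_\eta\big).
\end{equation}
\end{proposition}

\begin{proof}
The growth bound is Proposition \ref{Pcalc}(i). Since $\|a_{\bar\mu}\|_{\bar\mu}>0$, truncating and mollifying a multiple of $\frac{\delta E}{\delta m}(\bar\mu,\cdot)$ produces $\psi\in\mathcal C_c^\infty$ with $\langle a_{\bar\mu},\nabla\psi\rangle_{\bar\mu}>1$. By Assumption \ref{A1}, $\langle a_\nu,\nabla\psi\rangle_\eta\ge1$ for $\nu,\eta$ near $\bar\mu$. Let $w=\sigma^2\nabla\ln\eta+b_\nu+\lambda a_\nu$. Integration by parts gives
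\[
\lambda\langle a_\nu,\nabla\psi\rangle_\eta=\langle w,\nabla\psi\rangle_\eta+\int(\sigma^2\Delta\psi-b_\nu\cdot\nabla\psi)\,d\eta .
\]
The right side is at most $K(1+\|w\|_\eta)$ in absolute value, for a suitable $K$. This proves \eqref{mult}. With $K$ fixed, shrink the ball and use \eqref{cont} to get the second bound in \eqref{local}.
\end{proof}

\begin{remark}\label{Rclass}
Suppose that a continuous curve in $\CM$ satisfies \eqref{weak} with only $\lambda\in L^1_{\rm loc}$. If it is absolutely continuous, the choice $\varphi=\psi$ gives $|\lambda_t|\le C(1+|\dot\mu_t|)$ locally in time. So $\lambda\in L^2_{\rm loc}$ is automatic for curves with locally square-integrable speed, which is the class in which gradient flows are defined in \cite{AGS}.
\end{remark}

\section{Constrained entropy production}\label{Sent}

The following property of the linear equation is well known; see \cite{Follmer,BRS} for the finiteness of the Fisher information. We include the short proof.

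\begin{proposition}[\texttt{Linear entropy identity}]\label{Plin}
Let $(\mu_t)_{t\in[0,T]}$ be a continuous curve in $\PP$ solving \eqref{linear}, with $S(\mu_0)<\infty$ and $\int_0^T\|u_t\|^2dt<\infty$. Then $\int_0^TI(\mu_t)dt<\infty$, the field $v_t=-(\sigma^2\nabla\ln\mu_t+u_t)$ is a velocity, and $S(\mu_t)$ is absolutely continuous with
\begin{equation}\label{entropy}
\sigma^2\frac d{dt}S(\mu_t)+\|v_t\|^2=-\langle u_t,v_t\rangle .
\end{equation}
\end{proposition}

\begin{proof}
Let $g_\varepsilon$ be the centred Gaussian density of covariance $\varepsilon\,\mathrm{Id}$, with $\varepsilon\le1$. Then $\mu^\varepsilon_t=\mu_t*g_\varepsilon$ solves \eqref{linear} with drift $u^\varepsilon_t=((u_t\mu_t)*g_\varepsilon)/\mu_t^\varepsilon$. Jensen's inequality gives
\[
\|u_t^\varepsilon\|_{\mu_t^\varepsilon}\le\|u_t\|_{\mu_t},\qquad I(\mu_t^\varepsilon)\le d/\varepsilon,\qquad S(\mu_0^\varepsilon)\le S(\mu_0).
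\]
So the chain rule in (F3) applies to $\mu^\varepsilon$, and Young's inequality yields
\[
S(\mu_T^\varepsilon)+\frac{\sigma^2}2\int_0^TI(\mu_t^\varepsilon)dt\le S(\mu_0)+\frac1{2\sigma^2}\int_0^T\|u_t\|^2dt .
\]
The first term is bounded below uniformly in $\varepsilon$. By lower semicontinuity and Fatou's lemma, $\int_0^TI(\mu_t)dt<\infty$. The chain rule now applies to $\mu$ itself and gives \eqref{entropy}.
\end{proof}

\begin{proposition}[\texttt{Free energy identity}]\label{Penergy}
Along a weak solution, \eqref{vel} is a velocity on compact time intervals and $\langle a_{\mu_t},v_t\rangle=0$ a.e. Moreover, $\FE(\mu_t)$ is locally absolutely continuous and \eqref{identity} holds.
\end{proposition}

\begin{proof}
By Assumption \ref{A2}, Proposition \ref{Plin} applies with $u_t=b_{\mu_t}+\lambda_ta_{\mu_t}$. Proposition \ref{Pcalc}(ii) gives $0=\frac d{dt}E(\mu_t)=\langle a_{\mu_t},v_t\rangle$ and $\frac d{dt}H(\mu_t)=\langle b_{\mu_t},v_t\rangle$. Insert both in \eqref{entropy}.
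\end{proof}

The orthogonality identifies the multiplier as in \cite[(1.5)]{AA}:
\[
\lambda_t=-\frac{\langle b_{\mu_t}+\sigma^2\nabla\ln\mu_t,\,a_{\mu_t}\rangle}{\|a_{\mu_t}\|^2}\quad\text{for a.e. }t.
\]

\section{Examples and applications}\label{Sex}

In the first two examples, take $H(\mu)=\int Vd\mu+\frac12\iint J(x-y)\,\mu(dx)\mu(dy)$. Here $V$ is differentiable with gradient of linear growth, and $J$ is even with Lipschitz gradient. Then $b_\mu=\nabla V+\nabla J*\mu$ meets our assumptions, whether or not $V$ is confining.

\begin{example}[\texttt{Rough linear constraint}]
Let $E(\mu)=\int Wd\mu$, where $W\in\mathcal C^1$ and $\nabla W$ has linear growth and no zero. Theorem \ref{T1} applies, although $\Delta W$ need not be a function.
\end{example}

\begin{example}[\texttt{Quadratic constraints}]
Let $E$ be the second moment or the variance, and let $M>0$. Then $a_\mu(x)$ is $2x$ or $2(x-\int y\,d\mu)$, and $\|a_\mu\|_\mu^2=4M$ on $\CM$. Theorem \ref{T1} applies, although $\CM$ is not narrowly closed: its narrow closure contains $\delta_0$.
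\end{example}

\begin{example}[\texttt{Non-existence for a discontinuous drift}]\label{Excounter}
Let $d=2$ and $M=0$, and put
\[
E(\mu)=\int x_1\,d\mu,\qquad q(\mu)=\int x_2\,d\mu,\qquad H=\tfrac12m_2+|q| .
\]
Let $\chi=1$ on $[0,\infty)$ and $\chi=-1$ elsewhere. Then $\frac12|x|^2+\chi(q(\mu))x_2$ is a measurable flat derivative of $H$ in the sense of \eqref{flat}. The field $a_\mu=(1,0)$ is constant, and $|b_\mu(x)|\le1+|x|$. By (F3), the sublevel sets of $\FE$ have bounded second moments. On such sets $q$ is narrowly continuous, and the rest of $\FE$ is $\sigma^2$ times a Gaussian relative entropy plus a constant. So $\FE$ is coercive and narrowly lower semicontinuous, as required in \cite{AA}.

For a solution of \eqref{PDE} with this drift, $q_t=q(\mu_t)$ would satisfy $\dot q_t=-q_t-\chi(q_t)$ a.e. Hence $q_t^2$ is non-increasing. Starting from a centred Gaussian, we get $q\equiv0$ and $\dot q=-1$, a contradiction.
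\end{example}

\section{Proof of main theorems}\label{Sproofs}

\begin{proof}[Proof of Theorem \ref{T1}]
In view of Proposition \ref{Penergy}, only existence remains. Take $K$ and the ball $\mathcal B$, of radius $r$, from Proposition \ref{Pmult} with $\bar\mu=\mu_0$. Constants $C$ below do not depend on the integer $k\ge1$.

\medskip\noindent\texttt{Explicit scheme.} Put $\ut=k^{-2}\lfloor k^2t\rfloor$. Starting from $X_0\sim\mu_0$, solve
\begin{equation}\label{scheme}
dX_t=\sigma\sqrt2\,dB_t-\big(b_{\mu_{\ut}}+\lambda_ta_{\mu_{\ut}}\big)(X_t)\,dt,\qquad\lambda_t:=k\,e_{\ut},
\end{equation}
where $\mu_t$ is the law of $X_t$ and $e_t:=E(\mu_t)-M$. On each step the drift is determined by the previous steps, and it has linear growth as long as $\mu_{\ut}\in\mathcal B$. Thus (F4) defines the process up to the deterministic time
\[
T_k:=\min\big(1,\ \inf\{t:\W(\mu_t,\mu_0)\ge r\}\big).
\]

\medskip\noindent\texttt{Entropy estimate.} We work on $[0,T_k]$. By Proposition \ref{Plin}, the curve has velocity $v_t=-(\sigma^2\nabla\ln\mu_t+b_{\mu_{\ut}}+\lambda_ta_{\mu_{\ut}})$. The functional $E$ is regular at each point of $\mathcal B$. So Proposition \ref{Pcalc}(ii) and \eqref{mult} give
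\begin{equation}\label{two}
\dot e_t=\langle a_{\mu_t},v_t\rangle,\qquad|\lambda_t|\le K(1+\|v_t\|)\qquad\text{a.e.}
\end{equation}
Adding $ke_t\dot e_t$ to both sides of \eqref{entropy}, we find
\[
\frac d{dt}\Big(\sigma^2S(\mu_t)+\frac k2e_t^2\Big)+\|v_t\|^2
=-\langle b_{\mu_{\ut}},v_t\rangle+\lambda_t\langle a_{\mu_t}-a_{\mu_{\ut}},v_t\rangle+k(e_t-e_{\ut})\dot e_t .
\]
By \eqref{local} and \eqref{two}, the first two terms on the right add up to at most $C\|v_t\|+\frac14\|v_t\|^2\le C+\frac38\|v_t\|^2$. The integral of the third over a step, or over an initial part $[t_j,s]$ of a step, is
\[
\frac k2(e_s-e_{t_j})^2\le\frac1{2k}\int_{t_j}^s|\dot e_t|^2dt\le\frac Ck\int_{t_j}^s\|v_t\|^2dt .
\]
Take $k$ so large that this last factor $C/k$ is at most $\frac18$. Since $e_0=0$, integration gives
\begin{equation}\label{key}
\sigma^2S(\mu_t)+\frac k2e_t^2+\frac12\int_0^t\|v_s\|^2ds\le\sigma^2S(\mu_0)+C,\qquad t\le T_k .
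\end{equation}
The entropy is bounded below on $\mathcal B$. Hence \eqref{key}, \eqref{two} and (F2) yield, for $s,t\le T_k$,
\begin{equation}\label{bounds}
S(\mu_t)\le C,\qquad e_t^2\le\frac Ck,\qquad\int_0^{T_k}\lambda_t^2\,dt\le C,\qquad\W^2(\mu_s,\mu_t)\le C|t-s| .
\end{equation}
The last bound shows that $T_k\ge T:=\min(1,r^2/C)>0$.

\medskip\noindent\texttt{Passage to the limit.} We restore the index $k$. Apply Gronwall's lemma pathwise to \eqref{scheme}, using \eqref{local} and the bound on $\lambda^k$:
\[
\sup_{t\le T}|X^k_t|\le C\Big(1+|X_0^k|+\sup_{t\le T}|B^k_t|\Big).
\]
The right side is square integrable, and its law does not depend on $k$. By (F1), all the $\mu^k_t$ lie in one compact subset of $\PP$. By \eqref{bounds} and the Arzel\`a--Ascoli theorem, along a subsequence,
\[
\mu^k\to\mu\ \text{ in }\mathcal C([0,T],\PP),\qquad\lambda^k\rightharpoonup\lambda\ \text{ in }L^2(0,T).
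\]
Since $e^k\to0$, the limit curve lies in $\CM$. The entropy and moment bounds make the densities uniformly integrable, so $\mu^k_t\rightharpoonup\mu_t$ in $L^1(\R^d)$ for each $t$.

Fix $\varphi\in\mathcal C_c^\infty$. For each $t$, both $\mu^k_{\ut}$ and $\mu_t^k$ tend to $\mu_t\in\CM$. By \eqref{cont} and the weak $L^1$ convergence,
\[
\langle b_{\mu^k_{\ut}},\nabla\varphi\rangle_{\mu^k_t}=\langle b_{\mu_t},\nabla\varphi\rangle_{\mu^k_t}+o(1)\longrightarrow\langle b_{\mu_t},\nabla\varphi\rangle_{\mu_t},
\]
and likewise for $a$. These functions of $t$ are uniformly bounded, so they converge strongly in $L^2(0,T)$. We may therefore pass to the limit in the Fokker--Planck equation of \eqref{scheme}, including the term with $\lambda^k$. This gives \eqref{weak} on $[0,T]$.

\medskip\noindent\texttt{Continuation.} By Zorn's lemma, this solution has a maximal extension, defined on some $[0,T^*)$. Suppose that $T^*<\infty$. By (F3), we can choose $C_0$ such that
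\[
G:=\sigma^2S+m_2+C_0\ge1+\tfrac12m_2 .
\]
Use \eqref{entropy}, the orthogonality $\langle a_{\mu_t},v_t\rangle=0$, Proposition \ref{Pcalc}(ii) for $m_2$, and Assumption \ref{A2}:
\[
\frac d{dt}G(\mu_t)=-\|v_t\|^2+\langle2x-b_{\mu_t},v_t\rangle\le-\frac12\|v_t\|^2+CG(\mu_t).
\]
Thus $G(\mu_t)$ is bounded on $[0,T^*)$ and $\int_0^{T^*}\|v_t\|^2dt<\infty$. By (F2), $\mu_t$ has a limit $\bar\mu\in\CM$ as $t\uparrow T^*$, and $S(\bar\mu)<\infty$ by lower semicontinuity. Proposition \ref{Pmult} at $\bar\mu$ shows that $\lambda\in L^2(0,T^*)$. The local construction started at $\bar\mu$ then extends the solution, which contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Inequality \eqref{EDI} follows from \eqref{identity}, since $|\dot\mu_t|\le\|v_t\|$ a.e.\ by (F2).

Fix $t$ with $I(\mu_t)<\infty$. Let $\id+\xi$ be optimal from $\mu_t$ to some $\nu\in\CM$, and suppose that $\FE$ is $\kappa$-convex along $\nu_s=(\id+s\xi)_\#\mu_t$. By (F3) and Proposition \ref{Pcalc}(iii) for $H$, as $s\downarrow0$,
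\[
\FE(\nu)-\FE(\mu_t)-\frac\kappa2(1-s)\|\xi\|^2\ge\frac{\FE(\nu_s)-\FE(\mu_t)}s\ge\langle\sigma^2\nabla\ln\mu_t+b_{\mu_t},\xi\rangle+o(1).
\]
Therefore
\begin{equation}\label{tangent}
\FE(\mu_t)-\FE(\nu)\le\langle v_t,\xi\rangle+\lambda_t\langle a_{\mu_t},\xi\rangle-\frac\kappa2\|\xi\|^2 .
\end{equation}
Since $E(\nu)=E(\mu_t)$, Proposition \ref{Pcalc}(iii) for $E$ gives $\langle a_{\mu_t},\xi\rangle=o(\|\xi\|)$ as $\nu\to\mu_t$ in $\CM$. Hence $|\partial\FE|(\mu_t)\le\|v_t\|$. By the definition of the slope, for a.e.\ $t$,
\[
\|v_t\|^2=-\frac d{dt}\FE(\mu_t)\le|\partial\FE|(\mu_t)\,|\dot\mu_t| .
\]
Both factors on the right are at most $\|v_t\|$, so both are equal to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The unique geodesic from $\mu_t$ to $\nu\in\CM$ now lies in $\CM$, and $\FE$ is $\kappa$-convex along it. So \eqref{tangent} holds. Differentiating $E$ along this geodesic at $s=0$ gives $\langle a_{\mu_t},\xi\rangle=0$. Thus, for a.e.\ $t$ and all $\nu\in\CM$,
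\begin{equation}\label{EVI}
\FE(\mu_t)-\FE(\nu)\le\langle v_t,\xi\rangle-\frac\kappa2\|\xi\|^2\le\frac{\|v_t\|^2}{2\kappa}.
\end{equation}

\medskip\noindent\texttt{Decay of the energy.} By \eqref{EVI}, the infimum $\FE_*:=\inf_{\CM}\FE$ is finite. Together with \eqref{identity}, it gives $\frac d{dt}\FE(\mu_t)\le-2\kappa(\FE(\mu_t)-\FE_*)$. Convexity at midpoints gives
\[
\tfrac\kappa4\W^2(\nu,\nu')\le\FE(\nu)+\FE(\nu')-2\FE_*,\qquad\nu,\nu'\in\CM,
\]
so minimizing sequences are Cauchy. For $\W$, the set $\CM$ is closed and $\FE$ is lower semicontinuous. The infimum is therefore attained at some $\mu_\infty$, and Gronwall's lemma gives the energy bound.

\medskip\noindent\texttt{Decay of the distance.} Convexity along a geodesic issued from the minimizer gives $\FE(\mu_t)-\FE_*\ge\frac\kappa2\W^2(\mu_t,\mu_\infty)$. By (F2) and \eqref{EVI} with $\nu=\mu_\infty$,
\[
\frac12\frac d{dt}\W^2(\mu_t,\mu_\infty)\le\FE_*-\FE(\mu_t)-\frac\kappa2\W^2(\mu_t,\mu_\infty)\le-\kappa\W^2(\mu_t,\mu_\infty).
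\]
The distance bound follows.

\medskip\noindent\texttt{The equilibrium.} Theorem \ref{T1} provides a solution starting at $\mu_\infty$. Its energy cannot decrease, so its velocity vanishes and it is constant. By Proposition \ref{Peq}, $\mu_\infty$ is an equilibrium. Any equilibrium is a constant weak solution, so the distance bound forces it to equal $\mu_\infty$.
\end{proof}

\end{document}
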